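\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[noend,linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand\Acal{\mathcal A}
\newcommand\Dcal{\mathcal D}
\newcommand\Ecal{\mathcal E}
\newcommand\Gcal{\mathcal G}
\newcommand\Hcal{\mathcal H}
\newcommand\Lcal{\mathcal L}
\newcommand\Vcal{\mathcal V}
\newcommand\Rbb{\mathbb R}
\newcommand\Exp{\mathbb E}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}

\title{Private Learning with Public Features\\ for Arbitrary and Jointly Trained Encoders}
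\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-encoder models in which one encoder reads public item features. Krichene et al.\ (2023) bounded the excess empirical risk of sufficient statistics perturbation when this encoder is linear, the user encoder is frozen, and the noise is redrawn at every step. We remove all three restrictions, under user-level privacy and with no distributional assumption. When the user encoder is frozen, perturbing the statistics once gives a bound proportional to the Gaussian width of the public encoder's outputs. This sharpens the earlier bound and applies to nonlinear encoders. Under concentrated privacy it is optimal up to one logarithm, for every feature matrix and every encoder class. We then give an information-theoretic algorithm that competes with the global optimum over both encoders. If each user has $d_u$ personal parameters, its bound is larger by a factor of $\tilde O(\sqrt{d_u+1})$, and we show that this factor is necessary in general.
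\end{abstract}

\section{Introduction}

A recommendation model combines sensitive information about users with descriptions of items that anyone can look up. \citet{krichene2023} formalized this as differential privacy (DP) with public features. They proposed Sufficient Statistics Perturbation (SSP), which protects a small matrix and a vector for each item and computes gradients from these. Their main result (Theorem~3 there) concerns a linear item encoder with parameters in a set of diameter $|\Theta|$. With $m$ items and $d$-dimensional embeddings, the variant SSP1, which redraws its noise at every step, has excess empirical risk
\begin{equation}
\label{eq:old}
\tilde O\big(|\Theta|\,\Gamma\rho\sqrt{md}\big),\qquad \rho=\frac{\sqrt{8\log(1/\delta)}}{\epsilon},
\end{equation}
where $\Gamma$ is the product of the bounds on features, labels and user embeddings.

This guarantee leaves out much of the training problem. Item encoders are usually nonlinear in their parameters. The variant that did best in their experiments, SSP2, draws its noise only once, and its analysis was left open. Finally, \eqref{eq:old} describes a single item update with the user embeddings held fixed, whereas the objective of interest is a non-convex function of both encoders. We give guarantees that cover all of these cases, together with lower bounds.

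\subsection{Contributions}
Let $\Vcal\subset\Rbb^{m\times d}$ be the set of item embedding tables that the public encoder can produce, and let $\Gcal(\Vcal)$ be its Gaussian width. All results are for user-level privacy, with the example weights used by \citet{krichene2023}. Example-level privacy is a special case of the upper bounds.
\begin{enumerate}[leftmargin=15pt,itemsep=2pt]
\item For every encoder class, minimizing the loss built from the statistics of SSP2 gives excess risk $O(\rho\,\Gcal(\Vcal))$ (Theorem~\ref{thm:frozen}). For linear encoders, gradient descent attains this bound (Proposition~\ref{prop:gd}). The bound is then at most \eqref{eq:old} without the logarithms, and it can be smaller by an arbitrarily large factor.
\item For every encoder class, every algorithm with the concentrated privacy guarantee of SSP2 has worst-case excess risk $\Omega(\rho\,\Gcal(\Vcal)/\log(2md))$ (Theorem~\ref{thm:lower}). Thus one release of the statistics is nearly as good as any interactive method.
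\item We give a new algorithm for training both encoders. With $d_u$ personal parameters per user, its excess risk over the \emph{global} optimum is
\[
\tilde O\Big(\frac{\sqrt{d_u+\log(1/\delta)}}{\epsilon}\;\Gcal(\Vcal)\Big)
\]
on every dataset (Theorem~\ref{thm:joint}). The factor $\sqrt{d_u}$ is unavoidable, already for linear item encoders (Theorem~\ref{thm:lower-joint}).
\end{enumerate}
Both upper bounds are proved in a localized form, which improves when the loss grows away from its minimizers.

\subsection{Related Work}

\paragraph{Public features and sufficient statistics} The closest work is \citet{krichene2023}. The model, the statistics of SSP2 and their user-level privacy are due to them. \citet{curmei2023} use public item features in private matrix factorization. For ordinary private linear regression, see \citet{wang2018} and \citet{lev2026}. In the semi-sensitive model of \citet{ghazi2024}, the public part of each example is disclosed. Here the identity of the item is protected.

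\paragraph{Geometric bounds} For convex losses, the dimension in the bound of \citet{bassily2014} can often be replaced by a Gaussian width \citep{talwar2014}, or by the rank of the features \citep{song2021}. We compare with the latter in Section~\ref{sec:utility}. \citet{neel2020} and \citet{block2024} perturb non-convex objectives to obtain oracle-efficient algorithms, with bounds on the unnormalized excess risk that grow with the sample size. Our proof of Theorem~\ref{thm:frozen} is a short instance of the usual argument for constrained least squares \citep{nikolov2013,chatterjee2014}, and our localized width is a Gaussian version of the offset complexity of \citet{liang2015}. The lower bounds use the packing method \citep{hardt2010,bun2016} and Assouad's method.

\paragraph{Private personalization} Existing analyses of private alternating methods assume a planted low-rank model with random observations \citep{chien2021,jain2021,snedeker2025}. \citet{jain2018} work with a nuclear-norm relaxation. For general losses, \citet{jain2021} apply the exponential mechanism \citep{mcsherry2007} to a net, and pay for the full number of shared parameters. Theorem~\ref{thm:joint} needs no planted model and improves polynomially on this use of the exponential mechanism when users rate many items.

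\paragraph{Origins of the technique} Our joint training algorithm borrows from several sources. Sequences of exponential mechanisms with shrinking sensitivity appear in \citet{ghazi2022}. The recursion \eqref{eq:psi} has the form of the Parisi recursion for spin glasses \citep{guerra2003}. Random linear tilts are used to concentrate a measure in stochastic localization \citep{eldan2013}. Lemma~\ref{lem:psi} is a multi-level form of the bound on the Wills functional in \citet{vitale1996}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, $\|\cdot\|_{\rm op}$ for the operator norm, and $B^d$ for the unit ball of $\Rbb^d$. Row $j$ of a matrix $v$ is $v_j$. Unless a distribution is specified, $g$ is a standard Gaussian vector in the space under discussion. Logarithms are natural unless a base is shown.

\section{Problem Formulation}

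\subsection{DP with Public Features}
There are $m$ items, whose public features $x_1,\dots,x_m$ are the rows of $X\in\Rbb^{m\times p}$. The dataset $\Dcal$ consists of $n$ users. User $k$ holds a set $\Omega^k$ of examples. Example $i$ has an item index $j_i$, a label $y_i$, a weight $w_i\ge0$ and private features. Everything that a user holds is private. Two datasets are neighbors if they differ by the addition or removal of one user.

\begin{definition}
An algorithm $\Acal$ is $(\epsilon,\delta)$-DP if $\Pr(\Acal(\Dcal)\in S)\le e^\epsilon\Pr(\Acal(\Dcal')\in S)+\delta$ for all neighbors $\Dcal,\Dcal'$ and events $S$. It is $\mu$-zCDP (zero-concentrated DP) if, for all neighbors and all $t>1$, the R\'enyi divergence of order $t$ between $\Acal(\Dcal)$ and $\Acal(\Dcal')$ is at most $t\mu$.
\end{definition}

\subsection{Multi-Encoder Models and Joint Training}
The public encoder $v_\theta:\Rbb^p\to\Rbb^d$, with $\theta\in\Theta$, affects the loss only through its values on the $m$ items. We therefore identify it with the public set of tables
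\[
\Vcal=\big\{(v_\theta(x_1),\dots,v_\theta(x_m))^\top:\theta\in\Theta\big\}\subset\Rbb^{m\times d}.
\]
User $k$ has a personal parameter $\omega\in U_k\subset\Rbb^{d_u}$ and a regularizer $R_k(\omega)$. The user encoder maps $\omega$ and the private features of example $i$ to an embedding $u_i(\omega)$, and the prediction is $u_i(\omega)\cdot v_{j_i}$. The objects $U_k$, $R_k$ and $u_i(\cdot)$ are part of the user's private data. After minimizing over the personal parameters, the loss of a table $v$ is
\begin{equation}
\label{eq:loss}
\Lcal(v)=\sum_{k=1}^n f_k(v),\qquad
f_k(v)=\min_{\omega\in U_k}\Big\{\frac12\sum_{i\in\Omega^k}w_i\big(u_i(\omega)\cdot v_{j_i}-y_i\big)^2+R_k(\omega)\Big\}.
\end{equation}
The algorithm publishes a table $\hat v$, and each user then computes their own $\omega$ locally, as in \citet{jain2021}. The excess risk
\[
\Ecal(\hat v)=\Lcal(\hat v)-\min_{v\in\Vcal}\Lcal(v)
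\]
is thus measured against the global optimum over both encoders.

\begin{assump}
\label{as:1}
The set $\Vcal$ is compact with diameter $\Delta>0$, and $\|v_j\|\le1$ for all $v\in\Vcal$ and all $j$. Labels lie in $[-1,1]$. The examples of each user involve distinct items and satisfy $\sum_{i\in\Omega^k}w_i^2\le1$. Each $U_k\subset B^{d_u}$ is nonempty and compact, $R_k$ is continuous, and each $u_i:U_k\to B^d$ is $1$-Lipschitz.
\end{assump}

This assumption is in force throughout. Neither $\Vcal$ nor $U_k$ has to be convex. We call the user encoder \emph{frozen} if every $U_k$ is a single point, and then take $d_u=0$. A free embedding per user, as in matrix factorization, corresponds to $d_u=d$, $U_k=B^d$ and $u_i(\omega)=\omega$.

\begin{remark}[The setting of \eqref{eq:old}]
\label{rem:old}
Take frozen users with one example each, $w_i=1$, $v_\theta(x)=\theta^\top x$ and $\Theta=\{\theta\in\Rbb^{p\times d}:\max_j\|\theta^\top x_j\|\le1\}$. We restrict the columns of $\theta$ to the row space of $X$, which makes $\Theta$ bounded and leaves $\Vcal=X\Theta$ unchanged. This is the setting of \eqref{eq:old} after rescaling labels and user embeddings to be bounded by one, so that $\Gamma=\max_j\|x_j\|$.
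\end{remark}

\section{Private Training of the Encoders}

\subsection{Loss Decomposition under Public Features}
Let $\Hcal=(\Rbb^{d\times d}\times\Rbb^d)^m$ with the Euclidean inner product, and define the public map
\[
\phi(v)=\big(\tfrac12v_jv_j^\top,\,-v_j\big)_{j=1}^m\in\Hcal .
\]
Let $a_k(\omega)\in\Hcal$ be the contribution of user $k$ to the sufficient statistics. Its block $j_i$ is $\big(w_iu_i(\omega)u_i(\omega)^\top,\;w_iy_iu_i(\omega)\big)$ for $i\in\Omega^k$, and its other blocks are zero.

\begin{proposition}
\label{prop:decomp}
With $c_k(\omega)=R_k(\omega)+\frac12\sum_{i\in\Omega^k}w_iy_i^2$, we have
\[
f_k(v)=\min_{\omega\in U_k}\big\{\ip{a_k(\omega)}{\phi(v)}+c_k(\omega)\big\}.
\]
Moreover $\|a_k(\omega)\|\le\sqrt2$, the map $a_k$ is $\sqrt5$-Lipschitz, and $\phi$ is $\sqrt2$-Lipschitz on $\Vcal$. In particular, $f_k$ is $2$-Lipschitz on $\Vcal$.
\end{proposition}

For frozen users, $\Lcal$ is an affine function of $\phi(v)$, whatever the architecture of the public encoder. In joint training each $f_k$ is a minimum of such functions, so the statistics depend on the table being evaluated.

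\subsection{Sufficient Statistics Perturbation Algorithms}
Algorithm~\ref{alg:frozen} is for frozen users. It releases the same statistics as SSP2 and then minimizes the resulting loss. In it, $\Xi_j$ is a symmetric $d\times d$ matrix with standard normal entries on and above the diagonal, and $\xi_j$ is a standard normal vector. All these entries are independent.

\begin{algorithm}[h]
\caption{SSP2 with a global minimizer}
\label{alg:frozen}
\DontPrintSemicolon
{\bf Inputs}: tables $\Vcal$, data $\Dcal$ with frozen embeddings $u_i$, noise level $\rho$.\;
\For{$1\le j\le m$}{
$\hat A_j\leftarrow A_j+\rho\,\Xi_j$, where $A_j=\sum_{i:j_i=j}w_iu_iu_i^\top$\;
$\hat b_j\leftarrow b_j+\rho\,\xi_j$, where $b_j=\sum_{i:j_i=j}w_iy_iu_i$\;
}
\KwRet a minimizer $\hat v$ over $\Vcal$ of $\hat\Lcal(v)=\sum_j\big(\frac12v_j^\top\hat A_jv_j-\hat b_j\cdot v_j\big)$
\end{algorithm}

Algorithm~\ref{alg:joint} is for joint training. It also perturbs the loss by linear functions of $\phi(v)$. It does so in $L$ levels, and draws each perturbation from an exponential mechanism at half the temperature of the previous one.

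Fix a tolerance $\alpha>0$ and a public number $\bar n\ge1$. Let $\Vcal_0$ be a maximal subset of $\Vcal$ with pairwise distances greater than $\alpha/(8\bar n)$, and let $N$ be its size. Define
\begin{equation}
\label{eq:params}
\beta_l=2^{l-1}\frac{\epsilon}{4\Delta},\qquad
L=\min\Big\{l\ge1:\beta_{l+1}\ge\frac{4\log N}{\alpha}\Big\},\qquad
\sigma=\frac{4L\Lambda}{\epsilon},
\end{equation}
where $\Lambda=C_0\sqrt{d_u+\log(2L/\delta)}$ and $C_0$ is the absolute constant of Lemma~\ref{lem:sup}. None of these depend on the data. For $z\in\Hcal$, the perturbation at level $l$ is the function $\pi_l(z):\Vcal_0\to\Rbb$ given by
\[
\pi_l(z)(v)=\sigma\ip{z}{\phi(v)}-\tfrac12\beta_l\sigma^2\|\phi(v)\|^2 .
\]
For a score function $s:\Vcal_0\to\Rbb$, define soft maxima by backward recursion:
\begin{equation}
\label{eq:psi}
\Psi_L(s)=\frac1{\beta_{L+1}}\log\sum_{v\in\Vcal_0}e^{\beta_{L+1}s(v)},\qquad
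\Psi_{l-1}(s)=\frac1{\beta_l}\log\Exp\,e^{\beta_l\Psi_l(s+\pi_l(g))}.
\end{equation}
By induction, each $\Psi_l$ is finite, nondecreasing, and satisfies $\Psi_l(s+c)=\Psi_l(s)+c$ for constants $c$. The recursion ensures that the distributions in Algorithm~\ref{alg:joint} are normalized.

\begin{algorithm}[h]
\caption{Multi-level SSP for joint training}
\label{alg:joint}
\DontPrintSemicolon
{\bf Inputs}: net $\Vcal_0$, data $\Dcal$, parameters \eqref{eq:params}.\;
$s_0\leftarrow-\Lcal$, restricted to $\Vcal_0$\;
\For{$1\le l\le L$}{
Draw $z_l\in\Hcal$ with density $p_l(z)=\exp\big(\beta_l[\Psi_l(s_{l-1}+\pi_l(z))-\Psi_{l-1}(s_{l-1})]\big)$ with respect to the standard Gaussian measure\;
$s_l\leftarrow s_{l-1}+\pi_l(z_l)$\;
}
\KwRet $\hat v\in\Vcal_0$, equal to $v$ with probability $\exp\big(\beta_{L+1}[s_L(v)-\Psi_L(s_L)]\big)$
\end{algorithm}

\begin{remark}[Role of the levels]
A single exponential mechanism must use a temperature proportional to the whole range of $f_k$. We show that $z_l/(\beta_l\sigma)$ is an estimate of $\phi(\hat v)$ with subgaussian error, although it is drawn before $\hat v$ (Lemma~\ref{lem:residual}). It therefore determines $f_k(\hat v)$ up to $\Lambda/(\beta_l\sigma)$ with high probability, for any given user, present or absent. This shrinking range is what allows the temperature to be halved.
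\end{remark}

\subsection{Privacy Guarantees}
The proofs of all results are in Appendix~\ref{app:proofs}. The first part of the next theorem restates Theorem~2 of \citet{krichene2023}.

\begin{theorem}[User-level Privacy Guarantee]
\label{thm:privacy}
Let $0<\delta<1$ and $0<\epsilon\le\log(1/\delta)$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Algorithm~\ref{alg:frozen} is $\rho^{-2}$-zCDP. With $\rho=\sqrt{8\log(1/\delta)}/\epsilon$, it is $(\epsilon,\delta)$-DP.
\item Algorithm~\ref{alg:joint} is $(\epsilon,\delta)$-DP, whether or not $n\le\bar n$.
\end{enumerate}
\end{theorem}

\subsection{Utility Analysis for Arbitrary Encoders}
\label{sec:utility}
Define the Gaussian width of $\Vcal$, and its localization to the dataset, by
\[
\Gcal(\Vcal)=\Exp\max_{v\in\Vcal}\ip gv,\qquad
\Gcal_\Dcal(\tau)=\Exp\max_{v\in\Vcal}\big\{\tau\ip gv-\Ecal(v)\big\}.
\]
Since $\Ecal\ge0$ on $\Vcal$, we always have $\Gcal_\Dcal(\tau)\le\tau\,\Gcal(\Vcal)$.

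\begin{theorem}[Utility Guarantee of Algorithm~\ref{alg:frozen}]
\label{thm:frozen}
On every dataset with frozen users, the output of Algorithm~\ref{alg:frozen} satisfies
\[
\Exp\,\Ecal(\hat v)\le\Gcal_\Dcal(4\rho)\le4\rho\,\Gcal(\Vcal).
\]
If $\hat\Lcal$ is minimized only up to an additive error $\alpha$, the bounds increase by $2\alpha$.
\end{theorem}

\begin{theorem}[Utility Guarantee of Algorithm~\ref{alg:joint}]
\label{thm:joint}
On every dataset with at most $\bar n$ users, the output of Algorithm~\ref{alg:joint} satisfies
\[
\Exp\,\Ecal(\hat v)\le\Gcal_\Dcal(\tau)+\alpha,\qquad
\tau=\frac{12C_0L^{3/2}\sqrt{d_u+\log(2L/\delta)}}{\epsilon}.
\]
With $\alpha=\Delta/\epsilon$, we have $L=O\big(\log(2+md\log(2+\bar n\epsilon))\big)$ and
\[
\Exp\,\Ecal(\hat v)=O\Big(\frac{L^{3/2}\sqrt{d_u+\log(2L/\delta)}}{\epsilon}\;\Gcal(\Vcal)\Big).
\]
\end{theorem}

The loss \eqref{eq:loss} is a sum over users, and the last bound depends on their number only through $\log\log\bar n$. The next proposition evaluates the widths in several cases.

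\begin{proposition}
\label{prop:widths}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For the linear encoders of Remark~\ref{rem:old}, with $X$ of rank $r$,
$\Gcal(\Vcal)\le\sqrt d\,\min\{|\Theta|\,\|X\|,\ \sqrt{mr}\}$.
\item For networks $v_\theta(x)=W_2\,\mathrm{ReLU}(W_1x)$ of any width, with $\|W_1\|,\|W_2\|\le1$ and all $\|x_j\|\le1$, we have $\Gcal(\Vcal)\le3\|X\|\sqrt d\le3\sqrt{md}$.
\item If the encoders are $1$-Lipschitz in $x$, and every $x_j$ is within distance $\gamma$ of one of $r$ fixed items, then $\Gcal(\Vcal)\le\sqrt{mrd}+\gamma m\sqrt d$.
\item If the users are frozen, $\Vcal$ is convex and every $A_j$ is invertible, then $\Gcal_\Dcal(\tau)\le\frac{\tau^2}2\sum_j\tr A_j^{-1}$.
\end{enumerate}
\end{proposition}

We first compare with \eqref{eq:old}. Since $\|X\|\le\Gamma\sqrt m$, part (a) and Theorem~\ref{thm:frozen} give \eqref{eq:old} without logarithms. The width is also unchanged by an invertible linear transformation of the features, while $|\Theta|\Gamma$ can be made arbitrarily large by one when $r\ge2$. Part (b) gives the same $\sqrt{md}$ rate for a nonlinear encoder. Part (c) bears on the question of \citet{krichene2023} about similar items: the bound benefits from similarity even though the items are never merged. By part (d), the excess risk tends to zero as the statistics grow, with no change to the algorithm.

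Next consider noisy gradient descent in the row space of $X$ \citep{bassily2014,song2021}. A user's gradient can have norm of order $\|X\|_{\rm op}$, so its bound is of order $\rho|\Theta|\,\|X\|_{\rm op}\sqrt{rd}$. This is never smaller than the bound from part (a), because $\|X\|\le\sqrt r\,\|X\|_{\rm op}$.

Finally, consider joint training with a free embedding per user. The range of $f_k$ can be of order $\sqrt m$, so the exponential mechanism on a net gives $\tilde O(d_v\sqrt m/\epsilon)$ for an encoder with $d_v$ parameters. For linear encoders this is $\tilde O(rd\sqrt m/\epsilon)$, and Theorem~\ref{thm:joint} improves it to $\tilde O(d\sqrt{mr}/\epsilon)$. For the networks in part (b), Theorem~\ref{thm:joint} gives $\tilde O(d\sqrt m/\epsilon)$, independently of the number of features and hidden units.

\subsection{Lower Bounds}
The first lower bound applies to each feature matrix and each encoder class separately. As with \eqref{eq:old}, no limit is placed on the size of the dataset.

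\begin{theorem}[Optimality for Every Encoder Class]
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $\Vcal$, every $\rho\ge3$ and every $\rho^{-2}$-zCDP algorithm with output in $\Rbb^{m\times d}$, there is a dataset with frozen users on which
\[
\Exp\,\Ecal(\hat v)\ge\frac{c\,\rho\,\Gcal(\Vcal)}{\log(2md)}.
\]
\end{theorem}

The second shows that joint training can be harder than an item update by the factor in Theorem~\ref{thm:joint}, up to logarithms.

\begin{theorem}[Cost of Personal Parameters]
\label{thm:lower-joint}
There is an absolute constant $c>0$ with the following property. Let the items form $r$ groups of equal size, let $x_j\in\Rbb^r$ be the indicator vector of the group of item $j$, and let $\Vcal$ be the linear class of Remark~\ref{rem:old}. Let $0\le d_u\le d$, $0<\epsilon\le1$ and $\delta\le\epsilon/30$. For every $(\epsilon,\delta)$-DP algorithm with output in $\Vcal$, there is a dataset with at most $rd/\epsilon$ users on which
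\[
\Exp\,\Ecal(\hat v)\ge\frac{c\sqrt{d_u+1}}{\epsilon}\sqrt{mrd}\ge\frac{c\sqrt{d_u+1}}{\epsilon}\;\Gcal(\Vcal).
\]
In this dataset, all examples of a user have the same weight and the same embedding.
\end{theorem}

\subsection{Other Practical Considerations}
\paragraph{Gradient descent with reused noise} The matrices $\hat A_j$ can be indefinite, so $\hat\Lcal$ need not be convex even for a linear encoder. In the linear case, however, it is not necessary to find its global minimum.

\begin{proposition}
\label{prop:gd}
Let the users be frozen, and let $\Vcal=X\Theta$ with $\Theta$ convex and compact. Given the statistics of Algorithm~\ref{alg:frozen} and $\alpha>0$, set
\[
\hat\Gamma=\sum_j\|x_j\|\big(\|\hat A_j\|_{\rm op}+\|\hat b_j\|\big),\qquad
T=\big\lceil(|\Theta|\hat\Gamma/\alpha)^2\big\rceil,\qquad
\eta=\frac{|\Theta|}{\hat\Gamma\sqrt T}.
\]
Run projected gradient descent on $\theta\mapsto\hat\Lcal(X\theta)$ from any $\theta^0\in\Theta$ with step size $\eta$, and let $\bar\theta$ be the average of $\theta^0,\dots,\theta^{T-1}$. Then $\Exp\,\Ecal(X\bar\theta)\le5\rho\,\Gcal(\Vcal)+\alpha$.
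\end{proposition}

This is projected SSP2 with averaging. It supplies the utility analysis for reused noise that \citet{krichene2023} left open.

\paragraph{Unweighted losses} If each user rates at most $K$ distinct items, take $w_i=K^{-1/2}$. The upper bounds then hold for the unweighted loss after multiplication by $\sqrt K$.

\section{Discussion}
Under user-level privacy, the Gaussian width of the public encoder's outputs controls both the item update and the full training problem. Under zCDP it also determines the worst-case cost of the item update, up to a logarithm.

Our results have several limitations. Algorithm~\ref{alg:joint} is not computationally efficient, and for nonlinear encoders the utility of Algorithm~\ref{alg:frozen} depends on solving a non-convex problem. We do not claim optimality when users have few examples. In particular, with one example per user and $r\ll m$, the rank-based bound $\tilde O(\rho|\Theta|\Gamma\sqrt{rd})$ can be smaller than ours. Theorem~\ref{thm:lower} is specific to zCDP, and its users have weights and embeddings that vary across their examples.

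The users in Theorem~\ref{thm:lower-joint} have private, non-convex parameter sets. We do not know whether the factor $\sqrt d$ is necessary when every user optimizes freely over $B^d$.

\begin{thebibliography}{99}
\small
\bibitem[Adler and Taylor(2007)]{adler2007} R.~Adler and J.~Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem[Bassily et~al.(2014)]{bassily2014} R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. \emph{FOCS}, 2014.
\bibitem[Block et~al.(2024)]{block2024} A.~Block, M.~Bun, R.~Desai, A.~Shetty, and S.~Wu. Oracle-efficient differentially private learning with public data. arXiv:2402.09483, 2024.
\bibitem[Bobkov and G\"otze(1999)]{bobkov1999} S.~Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 1999.
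\bibitem[Bun and Steinke(2016)]{bun2016} M.~Bun and T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{TCC}, 2016.
\bibitem[Chatterjee(2014)]{chatterjee2014} S.~Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.}, 2014.
\bibitem[Chien et~al.(2021)]{chien2021} S.~Chien, P.~Jain, W.~Krichene, S.~Rendle, S.~Song, A.~Thakurta, and L.~Zhang. Private alternating least squares: practical private matrix completion with tighter rates. \emph{ICML}, 2021.
\bibitem[Curmei et~al.(2023)]{curmei2023} M.~Curmei, W.~Krichene, L.~Zhang, and M.~Sundararajan. Private matrix factorization with public item features. arXiv:2309.11516, 2023.
\bibitem[Eldan(2013)]{eldan2013} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 2013.
\bibitem[Ghazi et~al.(2022)]{ghazi2022} B.~Ghazi, P.~Kamath, R.~Kumar, and P.~Manurangsi. Private isotonic regression. \emph{NeurIPS}, 2022.
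\bibitem[Ghazi et~al.(2024)]{ghazi2024} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, R.~Meka, and C.~Zhang. On convex optimization with semi-sensitive features. \emph{COLT}, 2024.
\bibitem[Guerra(2003)]{guerra2003} F.~Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.}, 2003.
\bibitem[Hardt and Talwar(2010)]{hardt2010} M.~Hardt and K.~Talwar. On the geometry of differential privacy. \emph{STOC}, 2010.
\bibitem[Jain et~al.(2018)]{jain2018} P.~Jain, O.~Thakkar, and A.~Thakurta. Differentially private matrix completion revisited. \emph{ICML}, 2018.
\bibitem[Jain et~al.(2021)]{jain2021} P.~Jain, J.~Rush, A.~Smith, S.~Song, and A.~Thakurta. Differentially private model personalization. \emph{NeurIPS}, 2021.
\bibitem[Krichene et~al.(2023)]{krichene2023} W.~Krichene, N.~Mayoraz, S.~Rendle, S.~Song, A.~Thakurta, and L.~Zhang. Private learning with public features. arXiv:2310.15454, 2023.
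\bibitem[Lev et~al.(2026)]{lev2026} O.~Lev, M.~Shenfeld, V.~Srinivasan, K.~Ligett, and A.~Wilson. Near-optimal private linear regression via iterative Hessian mixing. arXiv:2601.07545, 2026.
\bibitem[Liang et~al.(2015)]{liang2015} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem[McSherry and Talwar(2007)]{mcsherry2007} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem[Neel et~al.(2020)]{neel2020} S.~Neel, A.~Roth, G.~Vietri, and Z.~S. Wu. Oracle efficient private non-convex optimization. \emph{ICML}, 2020.
\bibitem[Nikolov et~al.(2013)]{nikolov2013} A.~Nikolov, K.~Talwar, and L.~Zhang. The geometry of differential privacy: the sparse and approximate cases. \emph{STOC}, 2013.
\bibitem[Snedeker et~al.(2025)]{snedeker2025} C.~Snedeker, X.~Zhou, and R.~Bassily. Private model personalization revisited. arXiv:2506.19220, 2025.
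\bibitem[Song et~al.(2021)]{song2021} S.~Song, T.~Steinke, O.~Thakkar, and A.~Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. \emph{AISTATS}, 2021.
\bibitem[Talagrand(1996)]{talagrand1996} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 1996.
\bibitem[Talwar et~al.(2014)]{talwar2014} K.~Talwar, A.~Thakurta, and L.~Zhang. Private empirical risk minimization beyond the worst case: the effect of the constraint set geometry. arXiv:1411.5417, 2014.
\bibitem[Vershynin(2018)]{vershynin2018} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Vitale(1996)]{vitale1996} R.~Vitale. The Wills functional and Gaussian processes. \emph{Ann. Probab.}, 1996.
\bibitem[Wang(2018)]{wang2018} Y.-X. Wang. Revisiting differentially private linear regression: optimal and adaptive prediction and estimation in unbounded domain. \emph{UAI}, 2018.
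\end{thebibliography}

\appendix

\section{Standard Facts}
We call a random vector $\zeta$ \emph{subgaussian} if $\Exp\,e^{\ip x\zeta}\le e^{\|x\|^2/2}$ for every $x$. We use the following results.

\begin{fact}[Sudakov--Fernique; {\citealp[Theorem~2.2.3]{adler2007}}]
\label{fact:sf}
Let $Y,Z$ be continuous Gaussian processes on a compact set. If $\Exp Y_t=\Exp Z_t$ and $\Var(Y_s-Y_t)\le\Var(Z_s-Z_t)$ for all $s,t$, then $\Exp\max_tY_t\le\Exp\max_tZ_t$.
\end{fact}

\begin{fact}[Dudley; {\citealp[Theorem~8.1.6]{vershynin2018}}]
\label{fact:dudley}
Let $\zeta$ be subgaussian, and let $A\ni0$ be compact with Euclidean covering numbers $N(A,t)$. For an absolute constant $C$ and every $u\ge0$, with probability at least $1-2e^{-u^2}$,
\[
\max_{x\in A}|\ip x\zeta|\le C\Big(\int_0^\infty\sqrt{\log N(A,t)}\,dt+u\operatorname{diam}A\Big).
\]
\end{fact}

\begin{fact}[Dual Gaussian transport inequality; \citealp{talagrand1996,bobkov1999}]
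\label{fact:transport}
For a Lipschitz function $\psi$, let $Q\psi(x)=\inf_y\{\psi(y)+\frac12\|x-y\|^2\}$. Then $\log\Exp\,e^{Q\psi(g)}\le\Exp\,\psi(g)$.
\end{fact}

\begin{fact}[\citealp{bun2016}]
\label{fact:zcdp}
Adding independent Gaussian noise of standard deviation $\rho$ to a vector of Euclidean sensitivity $S$ is $S^2/(2\rho^2)$-zCDP. A $\mu$-zCDP algorithm is $(\mu+2\sqrt{\mu\log(1/\delta)},\delta)$-DP. On datasets that differ by the addition of $t$ users, the Kullback--Leibler divergence between its outputs is at most $t^2\mu$.
\end{fact}

We also use the volume bound: a subset of a Euclidean ball of radius $R$ in $\Rbb^q$ with pairwise distances greater than $t$ has at most $(1+2R/t)^q$ points.

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:decomp}}
\begin{proof}
The identity follows by expanding the squares in \eqref{eq:loss}. A user's items are distinct, so
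\[
\|a_k(\omega)\|^2=\sum_{i\in\Omega^k}w_i^2\big(\|u_i(\omega)\|^4+y_i^2\|u_i(\omega)\|^2\big)\le2 .
\]
For $x,x'\in B^d$ we have
\begin{equation}
\label{eq:outer}
\|xx^\top-x'x'^\top\|=\|(x-x')x^\top+x'(x-x')^\top\|\le2\|x-x'\|.
\end{equation}
Applying this in each block gives $\|a_k(\omega)-a_k(\omega')\|^2\le(4+1)\|\omega-\omega'\|^2$ and $\|\phi(v)-\phi(v')\|^2\le(1+1)\|v-v'\|^2$. Thus $f_k$ is a minimum of $2$-Lipschitz functions.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:privacy}}
For part (i), the statistics have sensitivity at most $\sqrt2$ by Proposition~\ref{prop:decomp}, so Fact~\ref{fact:zcdp} gives $\rho^{-2}$-zCDP. With the stated $\rho$, the resulting privacy parameter is at most $\epsilon/8+\epsilon/\sqrt2<\epsilon$.

Part (ii) needs three lemmas. Write $\Exp_l$ for expectation under Algorithm~\ref{alg:joint} given $z_1,\dots,z_l$. The sampling rule defines it for every value of $z_1,\dots,z_l$.

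\begin{lemma}
\label{lem:tilt}
For $0\le l\le L$, every $h:\Vcal_0\to\Rbb$ and every $0<\beta\le\beta_{l+1}$,
\[
\Exp_l\,h(\hat v)\le\frac1\beta\log\Exp_l\,e^{\beta h(\hat v)}\le\Psi_l(s_l+h)-\Psi_l(s_l).
\]
\end{lemma}
\begin{proof}
By Jensen's inequality, the first bound holds and the middle term is nondecreasing in $\beta$. It suffices to prove the second bound for $\beta=\beta_{l+1}$. For $l=L$ it is an equality. Suppose the lemma holds at level $l\ge1$. We apply it with $\beta=\beta_l\le\beta_{l+1}$ and integrate over $z_l$:
\begin{align*}
\Exp_{l-1}\,e^{\beta_lh(\hat v)}
&\le\Exp_g\Big[p_l(g)\,e^{\beta_l[\Psi_l(s_{l-1}+\pi_l(g)+h)-\Psi_l(s_{l-1}+\pi_l(g))]}\Big]\\
&=e^{-\beta_l\Psi_{l-1}(s_{l-1})}\;\Exp_g\,e^{\beta_l\Psi_l(s_{l-1}+h+\pi_l(g))}
=e^{\beta_l[\Psi_{l-1}(s_{l-1}+h)-\Psi_{l-1}(s_{l-1})]}.
\end{align*}
This is the required bound at level $l-1$.
\end{proof}

\begin{lemma}
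\label{lem:residual}
On every dataset and for $1\le l\le L$, the vector $\zeta_l=\beta_l\sigma\phi(\hat v)-z_l$ is subgaussian.
\end{lemma}
\begin{proof}
Fix $x\in\Hcal$ and let $h(v)=\sigma\ip x{\phi(v)}$. Then $\pi_l(z)+h=\pi_l(z+x)$ for every $z$. Lemma~\ref{lem:tilt} with $\beta=\beta_l$ gives
\[
\Exp_l\,e^{\ip x{\zeta_l}}\le e^{-\ip x{z_l}}\,\frac{p_l(z_l+x)}{p_l(z_l)}.
\]
Integrating over $z_l$ and translating the Gaussian measure by $x$, we get
\[
\Exp_{l-1}\,e^{\ip x{\zeta_l}}\le\Exp_g\big[e^{-\ip xg}\,p_l(g+x)\big]=e^{\|x\|^2/2}\,\Exp_g\,p_l(g)=e^{\|x\|^2/2}.\qedhere
\]
\end{proof}

For a user $k$, define the seminorm $\|x\|_k=\max_{\omega\in U_k}|\ip{a_k(\omega)}x|$ on $\Hcal$. Let $\delta_0=\delta^2/(3L)$.

\begin{lemma}
\label{lem:sup}
There is an absolute constant $C_0$ such that the following holds with $\Lambda=C_0\sqrt{d_u+\log(2L/\delta)}$. If $\zeta$ is subgaussian, and $Y$ is $\|\zeta\|_k$ or any conditional expectation of $\|\zeta\|_k$, then $\Pr(Y>\Lambda)\le\delta_0$.
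\end{lemma}
\begin{proof}
By Proposition~\ref{prop:decomp} and the volume bound, the set $A=\{0\}\cup a_k(U_k)$ has diameter at most $2\sqrt2$ and $N(A,t)\le1+(1+2\sqrt5/t)^{d_u}$. By Fact~\ref{fact:dudley}, there is an absolute constant $C_1$ such that
\[
\Pr\big(\|\zeta\|_k>C_1(\sqrt{d_u+1}+u)\big)\le2e^{-u^2}\qquad(u\ge0).
\]
The function $\chi(y)=\exp\big(\frac12(y/C_1-\sqrt{d_u+1})_+^2\big)$ is convex and nondecreasing. By Jensen's inequality and the tail bound,
\[
\Exp\,\chi(Y)\le\Exp\,\chi(\|\zeta\|_k)\le1+\int_0^\infty ue^{u^2/2}\cdot2e^{-u^2}\,du=3 .
\]
By Markov's inequality, $Y\le C_1\big(\sqrt{d_u+1}+\sqrt{2\log(3/\delta_0)}\big)$ except with probability $\delta_0$. This threshold is at most $\Lambda$ for a suitable $C_0$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $\Dcal,\Dcal'$ be neighbors, in either order, that differ in user $k$. Let $P,P'$ be the corresponding laws of the transcript $(z_1,\dots,z_L,\hat v)$, with conditional expectations $\Exp_l,\Exp_l'$. Along any transcript, the scores in the two runs satisfy $s_l'=s_l+h$, where $h=f_k$ or $h=-f_k$.

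\emph{Step 1: the likelihood ratio.} Let $D_l=\Psi_l(s_l+h)-\Psi_l(s_l)$ for $0\le l\le L$, and let $D_{L+1}=h(\hat v)$. Let $\lambda_l$ be the logarithm of $dP/dP'$ for the first $l$ entries of the transcript, where $1\le l\le L+1$. From the sampling rule,
\[
\lambda_l=\sum_{i=1}^l\beta_i(D_{i-1}-D_i).
\]
Put $e_i=D_i-h(\hat v)$, so that $e_{L+1}=0$. Summing by parts and using $\beta_{i+1}=2\beta_i$,
\begin{equation}
\label{eq:llr}
\lambda_l=\beta_1e_0+\sum_{i=1}^{l-1}\beta_ie_i-\beta_le_l .
\end{equation}

\emph{Step 2: bounds on the terms.} Apply Lemma~\ref{lem:tilt} to $h$ under $P$, and to $-h$ under $P'$. This gives
\begin{equation}
\label{eq:sandwich}
\Exp_l\,h(\hat v)\le D_l\le\Exp_l'\,h(\hat v)\qquad(0\le l\le L).
\end{equation}
Since $h$ is $2$-Lipschitz, it follows that $\beta_1e_0\le2\beta_1\Delta=\epsilon/2$.

By Proposition~\ref{prop:decomp}, $h=F\circ\phi$, where $F(x)=\pm\min_\omega\{\ip{a_k(\omega)}x+c_k(\omega)\}$ satisfies $|F(x)-F(x')|\le\|x-x'\|_k$ on all of $\Hcal$. For $1\le l\le L$, define
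\[
S_l=\|\zeta_l\|_k,\qquad M_l=\Exp_l\,S_l,\qquad M_l'=\Exp_l'\,S_l .
\]
Then $h(\hat v)$ is within $S_l/(\beta_l\sigma)$ of $F(z_l/(\beta_l\sigma))$, which is a function of $z_l$ alone. Combining this with \eqref{eq:sandwich},
\begin{equation}
\label{eq:terms}
-\frac{M_l+S_l}{\sigma}\le\beta_le_l\le\frac{M_l'+S_l}{\sigma}.
\end{equation}

\emph{Step 3: the exceptional events.} Let $G$ be the event that $S_l\le\Lambda$ and $M_l\le\Lambda$ for all $l\le L$, and let $B_l=\{M_l'>\Lambda\}$. Lemmas~\ref{lem:residual} and~\ref{lem:sup}, applied to each of the two datasets, give
\[
P(G^c)\le2L\delta_0,\qquad P'(B_l)\le\delta_0 .
\]
It remains to control $B_l$ under $P$. Let $G_l=G\setminus(B_1\cup\dots\cup B_{l-1})$. In \eqref{eq:llr}, use the upper bound of \eqref{eq:terms} for $1\le i<l$. For the last term, use the lower bound if $l\le L$, and $e_{L+1}=0$ otherwise. At most $L$ terms are bounded through \eqref{eq:terms}, so
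\begin{equation}
\label{eq:good}
\lambda_l\le\frac\epsilon2+\frac{2L\Lambda}\sigma=\epsilon\quad\text{on }G_l,\qquad1\le l\le L+1 .
\end{equation}
For $l\le L$, both $B_l$ and $\lambda_l$ depend only on $z_1,\dots,z_l$. Therefore
\[
P(G_l\cap B_l)\le P\big(B_l\cap\{\lambda_l\le\epsilon\}\big)\le e^\epsilon P'(B_l)\le e^\epsilon\delta_0 .
\]
The complement of $G_{L+1}$ is the union of $G^c$ and the events $G_l\cap B_l$. Since $e^\epsilon\le1/\delta$, its probability under $P$ is at most $(2+e^\epsilon)L\delta_0\le\delta$. By \eqref{eq:good} with $l=L+1$, every event $E$ satisfies $P(E)\le e^\epsilon P'(E)+\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frozen}}
\begin{proof}
Up to an additive constant, $\hat\Lcal=\Lcal+\rho Z$, where
\[
Z(v)=\sum_j\big(\tfrac12v_j^\top\Xi_jv_j-\xi_j\cdot v_j\big)
\]
is a centered Gaussian process. For any $d\times d$ matrix $M$,
\begin{equation}
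\label{eq:goe}
\Var\ip{\Xi_j}M=\sum_aM_{aa}^2+\sum_{a<b}(M_{ab}+M_{ba})^2\le2\|M\|^2 .
\end{equation}
With \eqref{eq:outer}, this gives $\Var(Z(v)-Z(v'))\le3\|v-v'\|^2$.

Let $v^*$ minimize $\Lcal$ over $\Vcal$, and let $\hat v$ minimize $\hat\Lcal$ up to error $\alpha\ge0$. Then $\Ecal(\hat v)\le\rho Z(v^*)-\rho Z(\hat v)+\alpha$. Doubling this inequality and subtracting $\Ecal(\hat v)$,
\[
\Ecal(\hat v)\le2\rho Z(v^*)+\max_{v\in\Vcal}\big\{-2\rho Z(v)-\Ecal(v)\big\}+2\alpha .
\]
The first term has mean zero. The process inside the maximum has increments of variance at most $12\rho^2\|v-v'\|^2$. By Fact~\ref{fact:sf}, its expected maximum is at most $\Gcal_\Dcal(4\rho)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:joint}}
\begin{lemma}
\label{lem:psi}
For $0\le l\le L$ and every $s:\Vcal_0\to\Rbb$,
\[
\max_{v\in\Vcal_0}s(v)\le\Psi_l(s)\le\Exp\max_{v\in\Vcal_0}\big\{s(v)+\sigma\sqrt{L-l}\,\ip g{\phi(v)}\big\}+\frac\alpha4 .
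\]
\end{lemma}
\begin{proof}
Both bounds hold for $l=L$, since $\log N/\beta_{L+1}\le\alpha/4$. Suppose they hold at level $l\ge1$. For every $v$ we have $\Exp\,e^{\beta_l\pi_l(g)(v)}=1$. The lower bound at level $l$ and \eqref{eq:psi} therefore give $\Psi_{l-1}(s)\ge s(v)$.

For the upper bound, let $g'$ be an independent standard Gaussian vector, and define the Lipschitz function
\[
\psi(y)=\beta_l\,\Exp_{g'}\max_{v\in\Vcal_0}\big\{s(v)+\sigma\ip{y+\sqrt{L-l}\,g'}{\phi(v)}\big\}.
\]
For all $x,y\in\Hcal$ and all $v$, the inequality $\ip{x-y}{\beta_l\sigma\phi(v)}\le\frac12\|x-y\|^2+\frac12\beta_l^2\sigma^2\|\phi(v)\|^2$ gives
\[
\beta_l\,\pi_l(x)(v)\le\beta_l\sigma\ip y{\phi(v)}+\tfrac12\|x-y\|^2 .
\]
Insert this in the upper bound at level $l$, and take the infimum over $y$. We obtain $\beta_l\Psi_l(s+\pi_l(x))\le Q\psi(x)+\beta_l\alpha/4$. By \eqref{eq:psi} and Fact~\ref{fact:transport},
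\[
\Psi_{l-1}(s)\le\frac{\Exp\,\psi(g)}{\beta_l}+\frac\alpha4 .
\]
Since $g+\sqrt{L-l}\,g'$ has the law of $\sqrt{L-l+1}\,g$, this is the upper bound at level $l-1$.
\end{proof}

\begin{proof}[Proof of the theorem]
Adding a constant to $s_0$ does not change the algorithm, so we may take $s_0=-\Ecal$. Lemma~\ref{lem:tilt} with $l=0$ and $h=\Ecal/2$ gives
\[
\Exp\,\Ecal(\hat v)\le2\Psi_0(-\Ecal/2)-2\Psi_0(-\Ecal).
\]
The loss is $2\bar n$-Lipschitz, and every point of $\Vcal$ is within $\alpha/(8\bar n)$ of $\Vcal_0$. Hence $\min_{\Vcal_0}\Ecal\le\alpha/4$. By the two bounds of Lemma~\ref{lem:psi},
\[
\Exp\,\Ecal(\hat v)\le\Exp\max_{v\in\Vcal}\big\{2\sigma\sqrt L\,\ip g{\phi(v)}-\Ecal(v)\big\}+\alpha .
\]
Since $\phi$ is $\sqrt2$-Lipschitz and $2\sqrt2\le3$, Fact~\ref{fact:sf} bounds the first term by $\Gcal_\Dcal(3\sigma\sqrt L)=\Gcal_\Dcal(\tau)$.

Now let $\alpha=\Delta/\epsilon$. The volume bound gives $\log N\le md\log(1+16\bar n\epsilon)$, and $L$ is the least positive integer with $2^L\ge16\log N$. This proves the bound on $L$. Two points of $\Vcal$ at distance $\Delta$ show that $\Gcal(\Vcal)\ge\Delta/\sqrt{2\pi}$, so $\alpha=O(\Gcal(\Vcal)/\epsilon)$.
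\end{proof}

\subsection{Proof of Proposition~\ref{prop:widths}}
\begin{proof}
(a) Since $0\in\Theta$, we have $\ip g{X\theta}\le|\Theta|\,\|X^\top g\|$, and $\Exp\|X^\top g\|^2=d\|X\|^2$. Also, $\Vcal$ lies in a subspace of dimension $rd$ and in the ball of radius $\sqrt m$, so $\Gcal(\Vcal)\le\sqrt{mrd}$.

(b) Let $a_l$ be the columns of $W_2$ and $c_l$ the rows of $W_1$. Then $\sum_l\|a_l\|\|c_l\|\le1$. By positive homogeneity, each table is a convex combination of tables with rows $a\,(c\cdot x_j)_+$, where $a\in B^d$ and $c\in B^p$. The squared distance between two such tables is at most $2\|X\|^2\|a-a'\|^2+2\|X(c-c')\|^2$. Apply Fact~\ref{fact:sf} with the process $\sqrt2\,(\|X\|\,a\cdot g+Xc\cdot g')$, where $g\in\Rbb^d$ and $g'\in\Rbb^m$ are independent standard Gaussian vectors. This gives $\Gcal(\Vcal)\le\sqrt2\,\|X\|(\sqrt d+1)\le3\|X\|\sqrt d$.

(c) Assign each item to one of the $r$ centers within distance $\gamma$, and let $J_1,\dots,J_r$ be the resulting clusters. Then
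\[
\ip gv\le\sum_{l=1}^r\Big\|\sum_{j\in J_l}g_j\Big\|+\gamma\sum_j\|g_j\|.
\]
The expectation is at most $\sum_l\sqrt{d|J_l|}+\gamma m\sqrt d\le\sqrt{mrd}+\gamma m\sqrt d$.

(d) First-order optimality of $v^*$ gives $\Ecal(v)\ge\frac12\sum_j(v_j-v_j^*)^\top A_j(v_j-v_j^*)$. Completing the square, $\tau\ip g{v-v^*}-\Ecal(v)\le\frac{\tau^2}2\sum_jg_j^\top A_j^{-1}g_j$. Take expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\emph{Step 1: a local packing.} Let $H(r)$ be the logarithm of the largest size of a subset of $\Vcal$ that has pairwise distances greater than $r/2$ and lies within distance $r$ of some point of $\Vcal$. Put
\[
r_i=2^{-i}\Delta,\qquad I=\lceil\log_2(2md)\rceil,\qquad S=\max_{0\le i<I}r_i\sqrt{H(r_i)} .
\]
Two points at distance $\Delta$ show that $S\ge\Delta\sqrt{\log2}\ge\Delta/2$.

Build a tree of depth $I$ whose root is any point of $\Vcal$. The children of a node at depth $i$ are a maximal set of points of $\Vcal$ within distance $r_i$ of that node, with pairwise distances greater than $r_i/2$. By maximality, every $v\in\Vcal$ has a path from the root whose node at depth $i$ is within $r_i$ of $v$. The edges leaving depth $i$ have length at most $r_i$, and the logarithm of their number is at most $\sum_{l\le i}H(r_l)\le\frac43S^2/r_i^2$. The expected maximum of $M$ centered Gaussians of variance at most $r^2$ is at most $r\sqrt{2\log M}$. Summing along paths gives
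\[
\Gcal(\Vcal)\le2IS+r_I\sqrt{md}\le2(I+1)S .
\]
Hence there are $r>0$, a center $v^0\in\Vcal$ and a set $\mathcal P\subset\Vcal$ of $M\ge2$ points within distance $r$ of $v^0$, with pairwise distances greater than $r/2$, such that
\begin{equation}
\label{eq:packing}
r\sqrt{\log M}\ge\frac{\Gcal(\Vcal)}{2(I+1)} .
\end{equation}

\emph{Step 2: the datasets.} Let $t=\lfloor\frac12\rho\sqrt{\log M}\rfloor$ and $\lambda=t/(4r)$. Since $\rho\ge3$, we have $t\ge1$, and thus $t\ge\frac14\rho\sqrt{\log M}$.

The base dataset $\Dcal_0$ has $\lceil\lambda\rceil$ users for each item $j$ and each coordinate $a\le d$. Each has one example, on item $j$, with the $a$-th basis vector as embedding, label $v^0_{ja}$ and weight $\lambda/\lceil\lambda\rceil$. The loss of a table $x$ on $\Dcal_0$ is $\frac\lambda2\|x-v^0\|^2$.

For $v\in\mathcal P$, form $\Dcal_v$ by adding $t$ identical users to $\Dcal_0$ (none if $v=v^0$). Each has one example on every item $j$ with $v_j\ne v_j^0$, with
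\[
w=\frac{\|v_j-v_j^0\|}r,\qquad u=\frac{v_j-v_j^0}{2\|v_j-v_j^0\|},\qquad y=u\cdot v_j+\frac12 .
\]
The squared weights sum to $\|v-v^0\|^2/r^2\le1$ and $y\in[0,1]$, so Assumption~\ref{as:1} holds. Row $j$ of the gradient of the total loss at $v$ is
\[
\lambda(v_j-v_j^0)-\frac t{4r}(v_j-v_j^0)=0 .
\]
The loss is $\lambda$-strongly convex. Thus $v$ is its minimizer, and on $\Dcal_v$
\begin{equation}
\label{eq:growth}
\Ecal(x)\ge\frac\lambda2\|x-v\|^2\qquad\text{for all }x\in\Rbb^{m\times d}.
\end{equation}

\emph{Step 3: the algorithm cannot identify $v$.} Draw $v$ uniformly from $\mathcal P$ and run the algorithm on $\Dcal_v$. Let $E$ be the event that the point of $\mathcal P$ nearest to $\hat v$, with ties broken by a fixed rule, is $v$. If the algorithm were run on $\Dcal_0$ instead, $E$ would have probability $1/M$. By Fact~\ref{fact:zcdp}, the Kullback--Leibler divergence between the laws of $(v,\hat v)$ in these two experiments is at most $t^2/\rho^2\le\frac14\log M$. The variational formula for this divergence, applied to $(\log M)\mathbf 1_E$, gives
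\[
\Pr(E)\log M\le\tfrac14\log M+\log(2-1/M)\le0.85\log M ,
\]
where we used $\log(2-1/M)\le0.6\log M$ for integers $M\ge2$. Outside $E$ we have $\|\hat v-v\|\ge r/4$. By \eqref{eq:growth}, the expected excess risk is at least $0.15\,\lambda r^2/32=0.15\,tr/128$. Some $v\in\mathcal P$ attains this average, and the theorem follows from $t\ge\frac14\rho\sqrt{\log M}$ and \eqref{eq:packing}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower-joint}}
\begin{proof}
Here $\Theta$ is the set of $r\times d$ matrices with rows in $B^d$. Put
\[
s=\frac mr,\quad q=\max\{d_u,1\},\quad J=\Big\lfloor\frac dq\Big\rfloor,\quad\gamma=J^{-1/2},\quad t=\Big\lfloor\frac1\epsilon\Big\rfloor,\quad\kappa=\frac1{2000}.
\]
In each row of $\theta$, mark $J$ disjoint blocks of $q$ coordinates.

There are $2^q$ unit vectors in $\Rbb^q$ with pairwise distances at least $1/4$. For $q=1$, take $\pm1$. For $q\ge2$, a maximal $1/4$-separated subset of $B^{q-1}$ has at least $4^{q-1}\ge2^q$ points by comparison of volumes, and lifting it to the upper hemisphere does not decrease distances. Index these vectors as $\omega(\nu)$, for $\nu\in\{0,1\}^q$, and let $U^{l,b}=\{\omega(\nu):\nu_l=b\}$.

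\emph{The dataset.} For each of the $rJ$ blocks, draw an independent uniform $\nu\in\{0,1\}^q$. For each block and each $l\le q$, include $t$ identical users. They rate the $s$ items of the group corresponding to that block's row, with label $1$ and weight $s^{-1/2}$. Their parameter set is $U^{l,\nu_l}$ and their regularizer is zero. Their embedding equals $\kappa\omega$ on the coordinates of the block and zero elsewhere. If $d_u=0$, the parameter sets are single points and the users are frozen, as required. There are $n=trJq\le rd/\epsilon$ users.

\emph{The excess risk.} Setting each block to $\gamma\omega(\nu)$ gives a point of $\Theta$ at which each user has loss at most $\sqrt s\,(\frac12-\kappa\gamma+\frac12\kappa^2\gamma^2)$. Now take any $\theta\in\Theta$, and let $\theta_{[k]}$ be the block associated with user $k$. Since every $\omega\in U_k$ is a unit vector,
\[
\frac{f_k(X\theta)}{\sqrt s}\ge\frac12-\kappa\max_{\omega\in U_k}\omega\cdot\theta_{[k]}
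=\frac12+\frac\kappa{2\gamma}\Big(\dist(\theta_{[k]},\gamma U_k)^2-\|\theta_{[k]}\|^2-\gamma^2\Big).
\]
All blocks have the same number of users, and the rows of $\theta$ have norm at most one. So the average of $\|\theta_{[k]}\|^2$ over users is at most $\gamma^2$. It follows that
\begin{equation}
\label{eq:assouad}
\Ecal(X\theta)\ge\sqrt s\sum_{k=1}^n\Big(\frac\kappa{2\gamma}\dist(\theta_{[k]},\gamma U_k)^2-\frac{\kappa^2\gamma^2}2\Big).
\end{equation}

\emph{The effect of privacy.} Fix a user $k$, and condition on all random bits except the bit $\nu_l$ that determines $U_k$. Let $P_0,P_1$ be the laws of the output $\hat\theta$ for the two values of this bit, with densities $p_0,p_1$ with respect to a common measure. The two datasets differ by $2t$ additions and removals. Iterating the privacy inequality gives
\[
P_0(E)\le e^2P_1(E)+2te^2\delta\le e^2P_1(E)+\tfrac12
\]
for every event $E$. Taking $E=\{p_0>p_1\}$,
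\[
\int\min\{p_0,p_1\}=P_1(E)+P_0(E^c)\ge e^{-2}\big(P_0(E)-\tfrac12\big)+P_0(E^c)\ge\frac{e^{-2}}2\ge\frac1{15}.
\]
The sets $\gamma U^{l,0}$ and $\gamma U^{l,1}$ are at distance at least $\gamma/4$. So the squared distances from any point to these two sets sum to at least $\gamma^2/32$. Averaging over the bit,
\[
\Exp\dist(\hat\theta_{[k]},\gamma U_k)^2\ge\frac12\cdot\frac1{15}\cdot\frac{\gamma^2}{32}\ge2\kappa\gamma^2 .
\]
Since $\gamma\le1$, \eqref{eq:assouad} now gives
\[
\Exp\,\Ecal(X\hat\theta)\ge\frac{\kappa^2}2\,n\gamma\sqrt s=\frac{\kappa^2}2\,t\,q\sqrt J\sqrt{mr}.
\]
Some choice of the bits attains this average. The first inequality of the theorem follows from $t\ge1/(2\epsilon)$, $J\ge d/(2q)$ and $q\ge(d_u+1)/2$. The second is Proposition~\ref{prop:widths}(a).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gd}}
\begin{proof}
Let $v^t=X\theta^t$, let $v^*=X\theta^*$ minimize $\Lcal$ over $\Vcal$, and let $\hat G^t=\sum_jx_j(\hat A_jv_j^t-\hat b_j)^\top$ be the noisy gradient. Then $\|\hat G^t\|\le\hat\Gamma$. Projection onto $\Theta$ is nonexpansive, so
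\[
\|\theta^{t+1}-\theta^*\|^2\le\|\theta^t-\theta^*\|^2-2\eta\ip{\hat G^t}{\theta^t-\theta^*}+\eta^2\hat\Gamma^2 .
\]
Summing over $t$ gives $\frac1T\sum_t\ip{\hat G^t}{\theta^t-\theta^*}\le|\Theta|\hat\Gamma/\sqrt T\le\alpha$ for each realization of the noise. Define
\[
Y(v)=-\sum_j(\Xi_jv_j-\xi_j)\cdot(v_j-v_j^*).
\]
Then $\ip{\nabla\Lcal(v^t)}{v^t-v^*}=\ip{\hat G^t}{\theta^t-\theta^*}+\rho Y(v^t)$. The true loss is convex, so
\[
\Ecal(X\bar\theta)\le\frac1T\sum_t\ip{\nabla\Lcal(v^t)}{v^t-v^*}\le\alpha+\rho\max_{v\in\Vcal}Y(v).
\]
The right side no longer involves the iterates, so their dependence on the noise plays no role. For $v,v'\in\Vcal$,
\[
\big\|v_j(v_j-v_j^*)^\top-v_j'(v_j'-v_j^*)^\top\big\|\le\big(\|v_j-v_j^*\|+\|v_j'\|\big)\|v_j-v_j'\|\le3\|v_j-v_j'\| .
\]
By \eqref{eq:goe}, the centered Gaussian process $Y$ satisfies $\Var(Y(v)-Y(v'))\le19\|v-v'\|^2$. Fact~\ref{fact:sf} gives $\Exp\max_vY(v)\le5\,\Gcal(\Vcal)$.
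\end{proof}

\end{document}
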